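# Reconstructing Almost Every Graph from Degree-Sequence Traces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A degree-sequence trace of a graph is obtained by deleting each vertex independently with a fixed, known probability $p\in(0,1)$ and reporting only the unordered degrees of what remains. Such traces have been studied as a means of recovering the degree sequence. We ask whether they reveal the graph itself, and show that for almost every graph they do. With high probability, the random graph $G(n,1/2)$ can be reconstructed up to isomorphism using $\exp(O(\log^2 n\log\log n))$ degree-sequence traces and arithmetic operations. The exponent is optimal up to the factor $\log\log n$: we prove that $\exp(\Omega(\log^2 n))$ such traces are needed even to recover the degree sequence of $G(n,1/2)$. For a random graph, both tasks therefore have trace complexity $\exp((\log n)^{2+o(1)})$, whereas $O(\log n)$ traces are known to suffice when the surviving subgraph is observed.

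## 1 Introduction

Random graphs are usually easy to reconstruct. The Kelly–Ulam conjecture asks whether every graph on at least three vertices is determined by its cards, the subgraphs obtained by deleting one vertex, and Bollobás [Bol90] proved that three cards suffice for almost every graph. McGregor and Sengupta [MS22] studied a sampling version in which each observation, or *subgraph trace*, is an unlabeled random induced subgraph. For constant deletion probability they showed that $\Theta(\log n)$ subgraph traces are necessary and sufficient for almost every graph, while some graphs require $\exp(\Omega(n))$.

Their model is a graph analogue of string trace reconstruction. For strings, the $\exp(O(n^{1/3}))$ bound of De, O'Donnell and Servedio [DOS17] and Nazarov and Peres [NP17] has been improved to a quasipolynomial bound by Burudgunte, Valiant and Wang [BVW26]. A recent preprint [Ope26] gives a superpolynomial worst-case lower bound.

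A parallel line of work asks only for the degree sequence. Frank [Fra80] studied its estimation from a sampled subgraph. Groenland, Johnston, Scott and Tan [GJST21] showed that it is determined by the induced subgraphs on about $\sqrt{2n\log(2n)}$ vertices. Gandikota, Grootveld and Yang [GGY26] introduced the *degree-sequence deletion channel*, which outputs only the degree sequence of a subgraph trace. Using a result on binomial mixtures [KMMP19], they proved that $\exp(\tilde O(n^{1/3}))$ outputs determine the degree sequence of any graph. They also gave an algorithm with trace complexity and runtime $\exp(\tilde O(n^{1/2}))$, and a worst-case lower bound of $\Omega(n^2)$ that holds even for subgraph traces.

As observed in [GGY26], the mean output of this channel is a function of the degree sequence, but its distribution can depend on other features of the graph. We ask how far that dependence goes. **Can a graph be reconstructed from degree-sequence traces alone, and how many are needed?** Such a trace reports no adjacencies. For a random graph it is a histogram with about $\sqrt n$ occupied bins, whose vertices cannot simply be matched with those of another trace.

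### 1.1 Our Results

We answer the question for $G\sim G(n,1/2)$ and every fixed deletion probability, up to a factor $\log\log n$ in the exponent.

**Graph Reconstruction.** Theorem 3.5 reconstructs all but a $o(1)$ fraction of graphs using $\exp(O(\log^2 n\log\log n))$ degree-sequence traces and arithmetic operations. For these graphs it replaces the stretched-exponential bounds of [GGY26] with a quasipolynomial one, and it returns the whole graph. By the lower bound of [MS22], some graphs must be excluded.

The proof continues certain statistics analytically in the deletion probability, down to zero. Their Taylor coefficients there are sums over the cards with one or two vertices deleted. From these sums we recover $O(\log n)$ degree moments of each individual card, and the moments determine every edge. Extrapolation in the deletion probability was used for strings by Chen, De, Lee, Servedio and Sinha [CDL+21]. Our test for extracting individual cards is a localizing-matrix argument from the theory of moment problems [CF00].

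**Degree Sequence Reconstruction.** Theorem 4.6 gives a constant $c=c(p)>0$ such that any estimator using at most $\exp(c\log^2 n)$ degree-sequence traces recovers the degree sequence of $G(n,1/2)$ with probability at most $\exp(-c\log^2 n)$. Together with [MS22], this separates the two observation models on typical graphs: one needs logarithmically many traces, and the other superpolynomially many.

The exponent comes from counting partitions. We show that, to accuracy $e^{-\Theta(\ell)}$, the trace distributions of most graphs lie in one space of dimension $e^{O(\sqrt\ell)}$. This bound reaches a power of $n$ only when $\ell$ has order $\log^2 n$. The closest precedent we know is the work of Han and Niles-Weed [HN24] on how little information survives when independent observations are shuffled. Here the observations are dependent, and the proof is different.

Section 2 fixes notation. Section 3 gives the algorithm, Section 4 proves the lower bound, and Section 5 lists open problems.

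## 2 Preliminaries

Graphs are simple and have vertex set $V=[n]$. The number $n$ and the retention probability $q=1-p\in(0,1)$ are known. We treat $q$ as fixed, allow implicit constants to depend on it, and assume that $n$ is sufficiently large. Logarithms are natural, $L:=\sqrt{\log n}$, and $Z$ is a standard Gaussian. The *norm* of a polynomial is the sum of the absolute values of its coefficients; it is submultiplicative.

Besides the inequalities of Hoeffding, Chernoff and McDiarmid, we use four standard facts.

- **Hanson–Wright inequality** [RV13]. If $\xi$ is a vector of independent uniform signs and $\mathbf M$ is a real matrix, then for an absolute $c>0$,
$$\Pr\big[|\xi^T\mathbf M\xi-\operatorname{tr}\mathbf M|>t\big]\le 2\exp\big(-c\min\{t^2/\|\mathbf M\|_F^2,\ t/\|\mathbf M\|\}\big).$$
- **Mean central limit theorem** [Gol10]. If $\psi$ is $1$-Lipschitz and $S_k$ is a sum of $k$ independent uniform signs, then $\mathbb E\psi(S_k/\sqrt k)=\mathbb E\psi(Z)+O(k^{-1/2})$.
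- **Partition bound** (Hardy–Ramanujan). The integers up to $k$ have $e^{O(\sqrt k)}$ partitions in total.
- **Auerbach's lemma**, with the Hahn–Banach theorem. For each $r$-dimensional subspace of $\ell^1$ there are functions $f_1,\dots,f_r$ bounded by $1$ such that $\|w\|_1\le\sum_i|\langle w,f_i\rangle|$ on the subspace.

### 2.1 The Channel and Signed Degrees

Let $d_G$ be the multiset of degrees of $G$. A degree-sequence trace is $\phi_p(G)=d_{G[S]}$, where $S$ contains each vertex independently with probability $q$. Write $P_G$ for its distribution.

Put $a_{uv}=1$ for edges, $a_{uv}=-1$ for non-edges, and $a_{vv}=0$. Define
$$\mu_S(v):=\frac1{\sqrt n}\sum_{u\in S}a_{uv}.$$
For $v\in S$ this equals $(2\deg_{G[S]}(v)-|S|+1)/\sqrt n$. A trace therefore determines the multiset $\{\mu_S(v):v\in S\}$.

Call $G$ *balanced* if, for all distinct $v,w$,
$$|\mu_V(v)|\le 2L\qquad\text{and}\qquad\Big|\sum_u a_{uv}a_{uw}\Big|\le 3L\sqrt n.$$
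By Hoeffding's inequality, $G(n,1/2)$ is balanced with probability $1-O(1/n)$.

### 2.2 Card Moments

Let $D=O(\log n)$ be an integer, to be fixed in Section 3.2. For $R\subseteq V$, the *moment vector* of the card $G-R$ is $x_R\in\mathbb R^{D+1}$, where
$$x_{R,k}:=\sum_{v\notin R}\mu_{V\setminus R}(v)^k,\qquad 0\le k\le D.$$
We abbreviate $x_{\{u\}}$ to $x_u$. The number $n^{k/2}x_{R,k}$ is an integer of absolute value at most $n^{k+1}$. Inclusion–exclusion gives
$$\sqrt n\,\big(x_{\emptyset,1}-x_{u,1}-x_{w,1}+x_{\{u,w\},1}\big)=2a_{uw}.\tag{1}$$
For a polynomial $Q$ in $D+1$ variables, define the *card sum*
$$\Lambda_r(Q):=\sum_{|R|=r}Q(x_R).$$

## 3 Graph Reconstruction: Card Moments

The argument has three parts. We first estimate card sums from traces. We then show that the moment vectors of a random graph can be isolated by polynomials of logarithmic degree. Finally, we recover these vectors and apply (1).

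### 3.1 From Traces to Card Sums

**Theorem 3.1.** *Fix $A>0$ and let $D,J\le A\log n$. Suppose $G$ is balanced. Using $\exp(O(\log^2 n\log\log n))$ traces and arithmetic operations, one can estimate $\Lambda_r(Q)$ for all $r\in\{0,1,2\}$ and all monomials $Q$ of degree at most $J$. With probability at least $1-1/n$, every error is at most $\exp(-A\log^2 n)$.*

*Proof.* Fix $1\le j\le J$. For $\zeta\in\mathbb C^j$ put $\sigma(\zeta)=\sum_i\zeta_i^2$ and
$$F_S(\zeta):=\sum_{\tau}\exp\Big(\sum_{i=1}^j\zeta_i\mu_S(v_i)\Big),$$
where $\tau=(v_1,\dots,v_j)$ ranges over tuples of distinct vertices of $S$. This is a function of the trace. Define
$$W(y,\zeta):=y^{j}e^{-(y-1)\sigma(\zeta)/2}\sum_{S\subseteq V}y^{-n}(y-1)^{n-|S|}F_S(y\zeta).\tag{2}$$
For real $y>1$, the sum is an expectation at retention probability $1/y$. The prefactor and the rescaling of $\zeta$ are chosen to keep $W$ small on a very large disc in $y$. In the next three steps, $\max_i|\zeta_i|\le2$.

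*Step 1: a bound on a large disc.* For a tuple $\tau$ of distinct vertices of $V$, let $w_u=n^{-1/2}\sum_i\zeta_ia_{uv_i}$. Summing over the sets $S$ containing $\tau$ gives
$$W(y,\zeta)=\sum_\tau e^{-(y-1)\sigma(\zeta)/2}\prod_{u\in\tau}e^{yw_u}\prod_{u\notin\tau}\Big(1+\frac{e^{yw_u}-1}{y}\Big).$$
In particular, $W$ is entire. Since $G$ is balanced,
$$|w_u|\le\frac{2j}{\sqrt n},\qquad\Big|\sum_uw_u\Big|\le4jL,\qquad\sum_uw_u^2=\sigma(\zeta)+O\Big(\frac{j^2L}{\sqrt n}\Big).\tag{3}$$
For $|y|\le2n^{1/5}$ we have
$$\log\Big(1+\frac{e^{yw_u}-1}{y}\Big)=w_u+\frac{y-1}{2}w_u^2+O\big(n^{2/5}|w_u|^3\big).$$
The errors sum to $o(1)$, and so do the contributions of the $j$ vertices of $\tau$. By (3), the quadratic terms cancel the exponent of the prefactor up to $o(1)$. Hence
$$|W(y,\zeta)|\le n^je^{4jL+o(1)}\le n^{2j}\qquad(|y|\le2n^{1/5}).\tag{4}$$

*Step 2: estimation on a small circle.* The statistic
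$$X_S(y,\zeta):=y^je^{-(y-1)\sigma(\zeta)/2}\,(qy)^{-|S|}\Big(\frac{y-1}{py}\Big)^{n-|S|}F_S(y\zeta)$$
has expectation $W(y,\zeta)$. When $|y-1/q|=1/n$, both $qy$ and $(y-1)/(py)$ are $1+O(1/n)$, so the factor multiplying $F_S$ has modulus at most $e^{O(j)}$. By Cauchy–Schwarz, Hoeffding's lemma and (3),
$$\mathbb E|F_S(y\zeta)|^2\le n^{2j}\max_\tau\mathbb E\exp\Big(2\sum_{u\in S}\operatorname{Re}(yw_u)\Big)\le n^{2j}e^{O(jL+j^2)}.$$
Thus some $B=\exp(O(\log^2n))$ bounds both (4) and $(\mathbb E|X_S|^2)^{1/2}$ on this circle.

*Step 3: continuation.* Let $\widehat W$ be the average of $X_S$ over $m=n^{5N}$ traces, where $N\ge 1$ is chosen below. Let $\widehat W_N$ consist of the first $N$ terms of its Taylor series in $y$ about $1/q$.

By Cauchy's formula on the small circle, the $i$th coefficient of $\widehat W-W$ has expected modulus at most $Bn^i/\sqrt m$. By (4), the $i$th coefficient of $W$ has modulus at most $Bn^{-i/5}$. If $|y-1|\le1/2$, then $|y-1/q|\le1/q$, and therefore
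$$\mathbb E|\widehat W_N-W|\le\frac{B}{\sqrt m}\sum_{i<N}\Big(\frac nq\Big)^i+B\sum_{i\ge N}\big(qn^{1/5}\big)^{-i}\le2Bn^{-N/6}.\tag{5}$$

*Step 4: coefficient extraction.* Setting $y=1+t$ in (2) gives
$$\sum_{R\subseteq V}t^{|R|}F_{V\setminus R}(\xi)=y^{n-j}e^{t\sigma(\xi)/(2y^2)}\,W(y,\xi/y).\tag{6}$$
The coefficient of $t^r\prod_i\xi_i^{k_i}$ on the left is
$$\frac1{k_1!\cdots k_j!}\sum_{|R|=r}\ \sum_{\tau\subseteq V\setminus R}\ \prod_i\mu_{V\setminus R}(v_i)^{k_i}.\tag{7}$$
We estimate it by replacing $W$ with $\widehat W_N$ on the right of (6). On the torus $|t|=1/n$, $|\xi_i|=1$, the prefactor in (6) is $O(1)$. By (5) and Cauchy's formula, the expected error is $O(n^2Bn^{-N/6})$.

A nonconstant monomial in $x_R$ of degree at most $J$ is a sum over tuples of vertices that may repeat. Grouping tuples by their pattern of repetitions writes it as at most $J^J$ sums over distinct tuples, each with $\sum_ik_i\le DJ$. So (7) gives an estimate of its card sum with expected error
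$$O\big(J^J(DJ)!\,n^2Bn^{-N/6}\big)\le\exp\big(O(\log^2n\log\log n)\big)\,n^{-N/6}.$$
The card sums of the constant monomial are known, and there are at most $2^{D+J+1}=n^{O(1)}$ monomials. Take $N=\lceil C\log n\log\log n\rceil$ with $C$ large. Markov's inequality and a union bound give the stated accuracy.

The computation uses sums over at most $n^J$ tuples, and power series in at most $J+1$ variables truncated at degree $O(\log^2n)$. It takes $\exp(O(\log^2n))$ operations per trace. ∎

### 3.2 Can the Cards Be Told Apart?

Deleting a vertex $u$ removes one point from the multiset of signed degrees and moves each other point by $\pm1/\sqrt n$, according to its adjacency to $u$. We will turn these movements into a fingerprint of $u$ with $O(\log n)$ coordinates. The removed point can overwhelm the fingerprint, so we use three disjoint windows of degrees. Any two vertices avoid one of them.

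Let $C_0\ge1$ be a large absolute constant. A *scale* is a number $b\in\{10^{-1}L,\,10^{-3}L,\,10^{-5}L\}$. The three windows $I_b=[b/8,8b]$ are disjoint. The *wave packets* of scale $b$ are
$$f(z)=\frac1\theta\exp\Big(\frac{z^2}{4}-(z-s)^2+\mathrm i\theta z\Big),\qquad s\in\mathbb Z\cap[b,2b],\quad\theta\in\mathbb Z\cap[C_0L,2C_0L].$$
List them as $f_1,\dots,f_K$, so that $10^{-6}C_0\log n\le K\le C_0\log n$. The *cutoff* of scale $b$ is
$$\chi(z)=\frac1{\sqrt{2\pi}}\int_{b/4}^{7b}e^{-(x-z)^2/2}\,dx.$$
Let $\mathcal F$ consist of the wave packets, $\chi$ and $\chi^2$, at all three scales.

**Lemma 3.2.** *There is an absolute $\eta\in(0,1/12)$ such that the following hold at each scale.*

*(a) Each $f\in\mathcal F$ is entire, with $|f|\le n^{O(1)}$ on the disc $|z|\le6L$. On $\mathbb R$, $f$ and its first three derivatives are bounded by $n^{1/50}$.*

*(b) On $\mathbb R$ we have $0\le\chi\le1$, with $\chi\ge1-n^{-\eta}$ on $[b/2,6b]$ and $\chi\le n^{-\eta}$ outside $I_b$. Also, $|f_k|\le n^{-\eta}$ outside $[b/2,6b]$.*

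*(c) For $f\in\{\chi,\chi^2\}$, both $\mathbb E|f'(Z)|^2$ and $\mathbb E|f''(Z)|$ are at most $n^{-4\eta}$.*

*(d) The matrix $\Gamma_{kl}=\mathbb E f_k'(Z)\overline{f_l'(Z)}$ has trace $\kappa\ge K/2$, and its operator norm is bounded by a constant independent of $C_0$.*

*Proof.* For real $z$, a wave packet satisfies
$$|f(z)|=\theta^{-1}\exp\Big(\frac{s^2}3-\frac34\Big(z-\frac{4s}3\Big)^2\Big).$$
This is at most $n^{1/75}$ everywhere, and at most $e^{-3b^2/16}$ outside $(s/2,3s)$. Three derivatives increase the supremum by at most a polylogarithmic factor. The bound on the disc follows from the definition of $f$ and from $|\chi(z)|\le e^{|z|^2/2}$.

For real $z$ we have $\chi(z)=\Pr[z+Z\in[b/4,7b]]$. The first three derivatives of $\chi$ are bounded, and the first two are $O(be^{-b^2/128})$ on $|z|\le b/8$. Since $b^2\ge10^{-10}\log n$, Gaussian tail bounds complete (a)–(c).

For (d), write $f_k'=\rho_k\cdot\theta f_k$, where
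$$\rho_k(z)=\mathrm i+\frac{s}{2\theta}-\frac{3(z-s)}{2\theta}.$$
If $f_k$ and $f_l$ have parameters $(s,\theta)$ and $(s',\theta')$, then
$$\Gamma_{kl}=\frac1{\sqrt{2\pi}}\int_{\mathbb R}\rho_k(z)\overline{\rho_l(z)}\,e^{-(z-s)^2-(z-s')^2+\mathrm i(\theta-\theta')z}\,dz.$$
Since $|\rho_k|\ge1$ on $\mathbb R$, we get $\Gamma_{kk}\ge1/2$. Since $s\le\theta$ and $s'\le\theta'$, evaluating the Gaussian integral gives
$$|\Gamma_{kl}|\le C(1+|s-s'|)^2(1+|\theta-\theta'|)^2e^{-(s-s')^2/2-(\theta-\theta')^2/8}$$
with $C$ absolute. The absolute row sums of $\Gamma$ are therefore bounded independently of $C_0$. ∎

By (a), the Taylor coefficients of each $f\in\mathcal F$ satisfy $|c_k|\le n^{O(1)}(6L)^{-k}$. Fix $D=O(\log n)$ so that each degree-$D$ Taylor polynomial has error at most $n^{-2}$ on $[-3L,3L]$. Define
$$\lambda_f(x):=\sum_{k=0}^Dc_kx_k,\qquad\Delta_Rf:=\lambda_f(x_\emptyset-x_R).$$
The linear form $\lambda_f$ has norm $n^{O(1)}$. For balanced $G$ and $|R|\le4$,
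$$\Delta_Rf=\sum_{v\in V}f(\mu_V(v))-\sum_{v\notin R}f(\mu_{V\setminus R}(v))+O(1/n).\tag{8}$$
For $u\in T\subseteq V$, put
$$h_u^T(f):=\frac1{\sqrt n}\sum_{v\notin T}a_{uv}f'(\mu_{V\setminus T}(v)).$$
At a given scale, the fingerprint of $u$ is $h_u^T:=(h_u^T(f_k))_{k\le K}\in\mathbb C^K$.

**Lemma 3.3.** *If $C_0$ is large enough, then with probability $1-o(1)$ the graph $G\sim G(n,1/2)$ is balanced and satisfies the following, for every scale, all $T$ with $|T|\le4$, all $R\subseteq T$ and all $u,w\in T$:*
$$\Delta_Rf=\sum_{v\in R}\Big(f(\mu_V(v))+h_v^T(f)+\tfrac12\mathbb Ef''(Z)\Big)+O(n^{-1/3})\qquad(f\in\mathcal F),\tag{9}$$
$$|h_u^T(\chi)|\le n^{-\eta},\qquad |h_u^T(\chi^2)|\le n^{-\eta},\tag{10}$$
$$\big|\operatorname{Re}\langle h_u^T,h_w^T\rangle-\kappa\mathbf 1_{u=w}\big|\le\kappa/100.\tag{11}$$

*Proof.* Fix $T$ and put $\nu_v=\mu_{V\setminus T}(v)$. We use $O(\log^2 n)$ concentration events, each with failure probability $O(n^{-6})$. A union bound over $T$ then finishes the proof.

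Let $\psi$ be $f''$ or $f'\overline{g'}$, with $f,g\in\mathcal F$. Both $\psi$ and $\psi'$ are $O(n^{1/25})$ on $\mathbb R$. Changing one edge changes $n^{-1}\sum_{v\notin T}\psi(\nu_v)$ by $O(n^{1/25-3/2})$. McDiarmid's inequality and the mean central limit theorem give
$$\frac1n\sum_{v\notin T}\psi(\nu_v)=\mathbb E\psi(Z)+O(n^{-1/3}).\tag{12}$$
Condition on a graph $G-T$ satisfying (12). The signs $a_{uv}$ with $u\in T$ and $v\notin T$ remain independent and uniform.

For $v\notin T$, write $\alpha_v=\sum_{u\in T}a_{uv}$ and $\beta_v=\sum_{u\in T\setminus R}a_{uv}$. By Taylor's theorem, $v$ contributes
$$\frac{\alpha_v-\beta_v}{\sqrt n}f'(\nu_v)+\frac{\alpha_v^2-\beta_v^2}{2n}f''(\nu_v)+O(n^{1/50-3/2})$$
to (8). The first terms sum to $\sum_{u\in R}h_u^T(f)$. The variables $\alpha_v^2-\beta_v^2$ are independent and bounded, with mean $|R|$. By Hoeffding's inequality and (12), the second terms sum to $\frac{|R|}2\mathbb Ef''(Z)+O(n^{-1/3})$. A vertex $v\in R$ contributes $f(\mu_V(v))$, and a vertex of $T\setminus R$ contributes $O(n^{1/50-1/2})$. This proves (9).

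By (12) and Lemma 3.2(c), the quantities in (10) are sums of independent signs with total variance $O(n^{-4\eta})$. Hoeffding's inequality proves (10).

Finally, let $\mathbf H$ be the matrix with entries $n^{-1/2}f_k'(\nu_v)$, so that $h_u^T=\mathbf H\,(a_{uv})_{v\notin T}$. By (12), $\mathbf H\mathbf H^*=\Gamma+O(n^{-1/3})$ entrywise. Hence $\mathbf M=\operatorname{Re}(\mathbf H^*\mathbf H)$ satisfies
$$\operatorname{tr}\mathbf M=\kappa+o(1),\qquad\|\mathbf M\|=O(1),\qquad\|\mathbf M\|_F^2=O(K).$$
Apply the Hanson–Wright inequality to $\mathbf M$ when $u=w$, and to the block matrix $\left(\begin{smallmatrix}0&\mathbf M\\0&0\end{smallmatrix}\right)$ otherwise. It shows that (11) fails with probability at most $2e^{-cK}$, with $c>0$ independent of $C_0$. This is $O(n^{-6})$ for large $C_0$. ∎

**Proposition 3.4.** *There is an absolute constant $A_0$ such that every graph satisfying the conclusions of Lemma 3.3 has the following properties.*

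*(i) For every $R$ with $|R|\le2$ there is a real polynomial $\Pi_R$, of degree at most $A_0\log n$ and norm at most $\exp(A_0\log^2n)$, such that $\Pi_R(x_{R'})=\mathbf 1_{R'=R}$ whenever $|R'|=|R|$.*

*(ii) For distinct $u,w$ and $|R'|=2$, we have $R'=\{u,w\}$ if and only if*
$$\max_{f\in\mathcal F}|\lambda_f(x_\emptyset-x_u-x_w+x_{R'})|\le n^{-1/4}.\tag{13}$$

*Proof.* Take $\Pi_\emptyset=1$. Now fix $R$ with $|R|=r\in\{1,2\}$, and choose a scale $b$ such that $\mu_V(u)\notin I_b$ for all $u\in R$. For $|R'|=r$ define
$$X_{R'}:=\Big(\Delta_{R'}f_k-\frac r2\mathbb Ef_k''(Z)\Big)_{k\le K},\qquad Y_{R'}:=1-\Delta_{R'}\chi+\frac{(\Delta_{R'}\chi)^2-\Delta_{R'}(\chi^2)}2.$$
By (9), (10) and Lemma 3.2(c),
$$Y_{R'}=\prod_{u\in R'}\big(1-\chi(\mu_V(u))\big)+O(n^{-\eta}).$$
In particular, $Y_R=1+o(1)$ and $|Y_{R'}|\le1+o(1)$.

Let $R'\ne R$ and put $T=R\cup R'$. By (9) and Lemma 3.2(b), $X_R=\sum_{u\in R}h_u^T+o(1)$ in Euclidean norm. So (11) gives $\|X_R\|^2\ge(r-0.05)\kappa$. There are two cases.

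- Suppose no $u\in R'$ has $\mu_V(u)\in[b/2,6b]$. Then also $X_{R'}=\sum_{u\in R'}h_u^T+o(1)$. Since $|R\cap R'|\le r-1$,
$$|\operatorname{Re}\langle X_{R'},X_R\rangle|\le(r-1+0.05)\kappa\le0.6\,\|X_R\|^2.$$
- Otherwise, $|Y_{R'}|=O(n^{-\eta})$. Moreover $\|X_{R'}\|\le n$, by (9), (11) and Lemma 3.2(a).

The expression
$$\Psi_R(x_{R'}):=\frac{\operatorname{Re}\langle X_{R'},X_R\rangle}{\|X_R\|^2}\Big(\frac{Y_{R'}}{Y_R}\Big)^{\lceil2/\eta\rceil}$$
defines a real polynomial in $x_{R'}$ of bounded degree. Its norm is $n^{O(1)}$, because each $\lambda_f$ has norm $n^{O(1)}$ and $|\lambda_f(x_\emptyset)|\le n^2$. The two cases show that
$$\Psi_R(x_R)=1,\qquad|\Psi_R(x_{R'})|\le2/3\quad(R'\ne R).\tag{14}$$

Let $j=\lceil8\log n\rceil$. The matrix $\mathbf E=(\Psi_R(x_{R'})^j)_{R,R'}$, indexed by the $r$-sets, has unit diagonal and off-diagonal entries of modulus at most $n^{-3}$. Its inverse therefore has absolute row sums at most $2$. The polynomials $\Pi_R=\sum_{R''}(\mathbf E^{-1})_{R,R''}\Psi_{R''}^j$ prove (i).

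For (ii), let $R=\{u,w\}$. The quantity inside the absolute value in (13) is
$$\Delta_{\{u\}}f+\Delta_{\{w\}}f-\Delta_{R'}f=\Delta_Rf-\Delta_{R'}f+O(n^{-1/3}),$$
by (9) with $T=R$. So (13) holds when $R'=R$. Conversely, (13) implies $X_{R'}=X_R+o(1)$ and $Y_{R'}=Y_R+o(1)$. Then $\Psi_R(x_{R'})=1+o(1)$, and (14) forces $R'=R$. ∎

### 3.3 The Graph from Its Card Sums

The polynomials $\Pi_R$ depend on the unknown graph, but the algorithm uses only their existence. A *candidate* is a vector $z=(z_0,\dots,z_k)$ with $k\le D$ such that each $n^{i/2}z_i$ is an integer of absolute value at most $n^{i+1}$. Put
$$Q_z(x):=1-\sum_{i=0}^kn^i(x_i-z_i)^2.$$
Let $\mathbf A_{r,z}$ be the symmetric matrix, in the monomial basis, of the quadratic form $\Pi\mapsto\Lambda_r(\Pi^2Q_z)$ on real polynomials of degree at most $A_0\log n$.

> **Algorithm 1: ReconstructGraph**
>
> 1. Use Theorem 3.1 to estimate the card sums of all monomials of degree at most $2A_0\log n+2$.
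> 2. For each $r\in\{0,1,2\}$, build a list $\mathcal X_r\subset\mathbb R^{D+1}$ one coordinate at a time. Try every candidate $z$ that extends a retained prefix by one coordinate. Retain it if the estimate of $\mathbf A_{r,z}$ has an eigenvalue at least $\frac12\exp(-2A_0\log^2n)$. Abort if more than $n^2$ prefixes of one length are retained.
> 3. Take $\mathcal X_1$ as the vertex set. For each pair of its elements, find the element of $\mathcal X_2$ satisfying (13), and decide adjacency by (1).

**Theorem 3.5.** *Fix $p\in(0,1)$. There is a class of graphs containing $G(n,1/2)$ with probability $1-o(1)$ such that, for each $G$ in the class, Algorithm 1 outputs a graph isomorphic to $G$ with probability at least $1-1/n$. It uses $\exp(O(\log^2n\log\log n))$ degree-sequence traces and arithmetic operations.*

*Proof.* Take the class of graphs satisfying the conclusions of Lemma 3.3. By integrality, $Q_z(x_R)=1$ if $z$ is a prefix of $x_R$, and $Q_z(x_R)\le0$ otherwise.

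If $z$ is a prefix of no $x_R$ with $|R|=r$, then $\mathbf A_{r,z}$ is negative semidefinite. If $z$ is a prefix of such an $x_R$, then $\Lambda_r(\Pi_R^2Q_z)=1$. By the norm bound in Proposition 3.4(i), $\mathbf A_{r,z}$ then has an eigenvalue at least $\exp(-2A_0\log^2n)$.

The matrices have dimension $n^{O(1)}$, and each $Q_z$ has norm $\exp(O(\log^2n))$. Apply Theorem 3.1 with a sufficiently large constant $A$. With probability at least $1-1/n$, all the matrices are estimated to within $\frac14\exp(-2A_0\log^2n)$ in operator norm. On this event, Step 2 returns exactly $\mathcal X_r=\{x_R:|R|=r\}$.

Proposition 3.4(i) also shows that $u\mapsto x_u$ is injective. By Proposition 3.4(ii) and (1), this map is an isomorphism from $G$ to the output.

Each prefix has at most $2n^{D+1}+1$ extensions. Each eigenvalue test is a positive-definiteness test, which takes $n^{O(1)}$ operations. Steps 2 and 3 therefore take $\exp(O(\log^2n))$ operations. ∎

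## 4 Degree Sequence Reconstruction: A Lower Bound

Throughout this section, $G\sim G(n,1/2)$. We show that $P_G$ is usually close to a fixed space of small dimension, and that such a space has too few distinguishable points to encode $d_G$.

Regard $P_G$ as an element of the space $\mathcal L$ of summable real functions on finite multisets of nonnegative integers, with the $\ell^1$ norm. Its Fourier expansion in the edge signs is
$$P_G=\sum_H a_H\widehat P(H),\qquad a_H=\prod_{uv\in H}a_{uv},\qquad\widehat P(H)\in\mathcal L,$$
where $H$ ranges over sets of vertex pairs. Let $V(H)$ be the set of vertices covered by $H$. Write $P_G^{=k}$ and $P_G^{\le k}$ for the parts of the sum with $|V(H)|=k$ and $|V(H)|\le k$.

### 4.1 Two Sources of Noise

The first source is vertex deletion, which damps terms involving many vertices. This is a standard computation with the Efron–Stein decomposition [ES81].

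**Lemma 4.1.** *If $|f|\le1$, then $\sum_{|V(H)|\ge k}\langle\widehat P(H),f\rangle^2\le q^k$.*

*Proof.* Let $f_S(G)=f(d_{G[S]})$, so that $\langle\widehat P(H),f\rangle=\mathbb E_S\widehat{f_S}(H)$. The coefficient $\widehat{f_S}(H)$ vanishes unless $V(H)\subseteq S$. By Cauchy–Schwarz,
$$\langle\widehat P(H),f\rangle^2\le q^{|V(H)|}\,\mathbb E_S\widehat{f_S}(H)^2.$$
Sum over $H$ and apply Parseval's identity. ∎

The second source is the randomness of the edges outside a small set. A switching argument extracts independent noise from them. Put $M=\lfloor qn/100\rfloor$.

**Lemma 4.2.** *Let $U\subseteq S\subseteq V$, with $|U|\le n^{3/5}$ and $|S|\ge qn/2$. Let $Y$ be the degree vector of a uniformly random graph on $S$ with no edges inside $U$. The law of $Y$ is a mixture with all but $e^{-\Omega(n)}$ of its weight on laws of the form $w+2\mathbf B$. Here $w$ is fixed, and $\mathbf B$ vanishes outside $U$ and has independent $\mathrm{Bin}(M,1/2)$ coordinates on $U$.*

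*Proof.* Let $k=\lfloor qn/5\rfloor$. Choose $2k$ distinct vertices $v_i,v_i'\in S\setminus U$, indexed by $i\in\mathbb Z_k$, and identify the vertices of $U$ with distinct residues modulo $k$. No two of the triples $\{u,v_i,v'_{i+u}\}$ share a pair of vertices.

Call such a triple *active* if it spans exactly the two edges at $u$, or exactly the third edge. The two states give the same degrees to $v_i$ and $v'_{i+u}$, and degrees differing by $2$ to $u$.

The triples are active independently with probability $1/4$. Except with probability $e^{-\Omega(n)}$, every $u\in U$ has at least $M$ active triples. Condition on which triples are active, and on all pairs outside the first $M$ active triples at each $u$. The states of the remaining triples are independent fair coins. ∎

**Corollary 4.3.** *For every $d$, we have $\Pr[d_G=d]\le\exp(-n^{1/4})$.*

*Proof.* Apply Lemma 4.2 with $S=V$ and $|U|=k=\lceil n^{1/4}\rceil$. Condition on $G[U]$ and on a mixture component of the stated form. The degrees outside $U$ are now fixed, so the event $d_G=d$ allows at most $k!$ values of $\mathbf B$. Each has probability at most $M^{-k/2}$. Hence $\Pr[d_G=d]\le(k/\sqrt M)^k+e^{-\Omega(n)}\le\exp(-n^{1/4})$. ∎

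### 4.2 How Many Dimensions Does the Channel Have?

**Proposition 4.4.** *For $1\le\ell\le n^{3/5}$, let $D_\ell=\lceil\max\{100\ell,\ \ell^3n^{-9/10}\}\rceil$. There is a subspace $\mathcal L_\ell\subseteq\mathcal L$ of dimension $\exp(O(\sqrt{D_\ell}))$ such that, for every graph $G$,*
$$\operatorname{dist}(P_G^{\le\ell},\mathcal L_\ell)\le n^{-2\ell}.$$

*Proof.* *Step 1: polynomial approximation.* Fix $U\subseteq S$ with $|U|\le\ell$ and $|S|\ge qn/2$, and let $Y$ be as in Lemma 4.2. For $\alpha\in\mathbb Z_{\ge0}^U$, extended by zero to $S$, let $\nu(\alpha)\in\mathcal L$ be the law of the multiset of coordinates of $\alpha+Y$. The function $\nu$ is symmetric in the coordinates of $\alpha$. If $\alpha$ is the degree vector of $G[U]$, then $\nu(\alpha)$ is the law of $d_{G[S]}$ given $G[U]$.

Write $\alpha=\beta+2\gamma$, with $\beta\in\{0,1\}^U$ and $0\le\gamma_u\le\ell/2$. The generating function of $\gamma+\mathbf B$ is
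$$\prod_{u\in U}z_u^{\gamma_u}\Big(\frac{1+z_u}2\Big)^M=\sum_{\mathbf k\in\mathbb Z_{\ge0}^U}\ \prod_{u\in U}\binom{\gamma_u}{k_u}(z_u-1)^{k_u}\Big(\frac{1+z_u}2\Big)^M.\tag{15}$$

To bound its terms, let $\xi_1,\dots,\xi_{M+k}$ be independent uniform signs, of which $N$ are positive. Then
$$\mathbb E[\xi_1\cdots\xi_kz^N]=\Big(\frac{z-1}2\Big)^k\Big(\frac{1+z}2\Big)^M,$$
and the norm of this polynomial is $\mathbb E\big|\mathbb E[\xi_1\cdots\xi_k\mid N]\big|$. The conditional expectation is the average of the $\binom{M+k}k$ orthonormal products of $k$ distinct signs. So the norm is at most $\binom{M+k}k^{-1/2}\le(k!/M^k)^{1/2}$.

It follows that the $\mathbf k$th term of (15) has norm at most $\prod_u(\ell/\sqrt M)^{k_u}/\sqrt{k_u!}$. For $t\ge\ell$ there are at most $4^t$ indices with $\sum_uk_u=t$, and the sum of $\prod_u1/k_u!$ over them is at most $\ell^t/t!\le(e\ell/t)^t$. By Cauchy–Schwarz, these terms have total norm at most
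$$\Big(\frac{4e\ell^3}{Mt}\Big)^{t/2}.$$
For $t>D_\ell$ the base is $O(n^{-1/10})$. Discarding all such terms costs at most $n^{-D_\ell/21}$ and leaves a polynomial of degree at most $D_\ell$ in $\gamma$.

For fixed $w$ and $\beta$, passing from $\gamma+\mathbf B$ to the multiset of coordinates of $w+\beta+2(\gamma+\mathbf B)$ induces a linear contraction in $\ell^1$. Average over the mixture in Lemma 4.2, noting that $D_\ell\log n=o(n)$. We find that $\gamma\mapsto\nu(\beta+2\gamma)$ is uniformly within $n^{-D_\ell/22}$ of an $\mathcal L$-valued polynomial of degree at most $D_\ell$.

Averaging over the permutations that preserve $\beta$ does not increase this error. We may therefore take the polynomial to be symmetric within each of the two parity classes. Up to relabeling its variables, it can be chosen to depend only on $|S|$, $|U|$ and $|\beta|:=\sum_u\beta_u$.

*Step 2: counting dimensions.* Let $|U'|\le\ell$. The vector $\mathbb E[P_G\mid G[U']]$ is a convex combination of the laws $\nu$, over $U=S\cap U'$ and over $|S|$. Given $U$, the size $|S|$ has distribution $|U|+\mathrm{Bin}(n-|U'|,q)$, and is below $qn/2$ with probability $e^{-\Omega(n)}$.

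Average the polynomials of Step 1 over the remaining values of $|S|$. This gives one polynomial for each triple $(|U'|,|U|,|\beta|)$. By symmetry, its distinct coefficients are indexed by pairs of partitions, each of size at most $D_\ell$. Let $\mathcal L_\ell$ be the span of all these coefficients. Its dimension is at most $(\ell+1)^3\exp(O(\sqrt{D_\ell}))=\exp(O(\sqrt{D_\ell}))$, and
$$\operatorname{dist}\big(\mathbb E[P_G\mid G[U']],\ \mathcal L_\ell\big)\le2n^{-D_\ell/22}\le n^{-4\ell}.$$

*Step 3: inclusion–exclusion.* Conditioning on $G[U']$ keeps exactly the Fourier terms with $V(H)\subseteq U'$. Hence
$$P_G^{\le\ell}=\sum_{|T|\le\ell}\ \sum_{U'\subseteq T}(-1)^{|T\setminus U'|}\,\mathbb E[P_G\mid G[U']].$$
There are at most $(2n+1)^\ell\le n^{2\ell}$ terms, which proves the proposition. ∎

Lemma 4.1 controls one test function at a time. Applying Proposition 4.4 at every level turns this into control in $\ell^1$.

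**Proposition 4.5.** *For $\log n\le\ell\le\log^2n$ there is a subspace $\mathcal L'\subseteq\mathcal L$ of dimension $\exp(O(\sqrt\ell))$ such that*
$$\mathbb E\operatorname{dist}(P_G,\mathcal L')\le q^{\ell/4}.$$

*Proof.* Let $\ell^*=\lfloor n^{3/5}\rfloor$ and $\ell<k\le\ell^*$. By Proposition 4.4, the vector $P_G^{=k}=P_G^{\le k}-P_G^{\le k-1}$ is within $2n^{-2(k-1)}\le q^{k/2}$ of $\mathcal L_k+\mathcal L_{k-1}$. Since $D_k=O(k^{3/2})$, this space has dimension $r_k\le\exp(O(k^{3/4}))$.

Let $f_1,\dots,f_{r_k}$ be the functions given by Auerbach's lemma for this space. By Parseval's identity and Lemma 4.1,
$$\mathbb E\|P_G^{=k}\|_1\le q^{k/2}+\sum_i\big(\mathbb E|\langle P_G^{=k},f_i\rangle|+q^{k/2}\big)\le(2r_k+1)q^{k/2}.$$
Summing over $k$ gives
$$\mathbb E\|P_G^{\le\ell^*}-P_G^{\le\ell}\|_1\le q^{\ell/3}.\tag{16}$$

For the higher levels, let $\mathcal A$ be the set of multisets of any size $s\le n$ whose entries lie within $n^{0.55}$ of $(s-1)/2$. Then $|\mathcal A|\le\exp(O(n^{0.55}\log n))$. Let $\pi$ be restriction to $\mathcal A$, which is a linear contraction on $\mathcal L$. Hoeffding's inequality gives
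$$\mathbb E\|P_G-\pi P_G\|_1\le e^{-n^{1/10}}.$$
Applying Lemma 4.1 to the indicator of each point of $\mathcal A$ gives
$$\mathbb E\|\pi(P_G-P_G^{\le\ell^*})\|_1\le|\mathcal A|\,q^{\ell^*/2}\le e^{-n^{1/10}}.$$

Take $\mathcal L'=\pi\mathcal L_\ell$. Here $D_\ell=100\ell$, so its dimension is $\exp(O(\sqrt\ell))$. Combining the last two bounds with (16) and Proposition 4.4 yields
$$\mathbb E\operatorname{dist}(P_G,\mathcal L')\le2e^{-n^{1/10}}+q^{\ell/3}+n^{-2\ell}\le q^{\ell/4}.\qquad∎$$

### 4.3 From Dimension to Trace Complexity

**Theorem 4.6.** *For every fixed $p\in(0,1)$ there is $c>0$ such that the following holds for large $n$. Let $G\sim G(n,1/2)$. Any estimator, possibly randomized, that receives $m\le\exp(c\log^2n)$ degree-sequence traces of $G$ outputs $d_G$ with probability at most $\exp(-c\log^2n)$.*

*Proof.* Take $\ell=\lfloor c_1\log^2n\rfloor$, with $c_1>0$ so small that the space $\mathcal L'$ of Proposition 4.5 has dimension at most $n^{1/5}$. Put $\varepsilon=q^{\ell/8}$. By Markov's inequality, $\operatorname{dist}(P_G,\mathcal L')\le\varepsilon$ with probability at least $1-\varepsilon$. Call such graphs *good*.

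The ball of radius $2$ in $\mathcal L'$ has an $\varepsilon$-net of size
$$N\le(1+4/\varepsilon)^{n^{1/5}}=\exp(O(n^{1/5}\log^2n)).$$
For each good $G$, the law $P_G$ is within $2\varepsilon$ of a net point. So the good graphs can be divided into at most $N$ classes, within each of which the trace distributions are at total variation distance at most $2\varepsilon$.

Choose a representative of each class, and give the estimator traces of the representative in place of traces of $G$. This changes its probability of success on good graphs by at most $2m\varepsilon$. Its output now depends on $G$ only through the class. By Corollary 4.3, each class contributes at most $\exp(-n^{1/4})$ to the success probability.

The original success probability is therefore at most
$$\varepsilon+2m\varepsilon+N\exp(-n^{1/4}).$$
Choosing $c>0$ so that $\varepsilon\le\exp(-3c\log^2n)$ completes the proof. ∎

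## 5 Conclusion

For $G(n,1/2)$ and fixed deletion probability, the degree-sequence channel retains enough information to recover the entire graph. Theorems 3.5 and 4.6 place the trace complexity between $\exp(\Omega(\log^2n))$ and $\exp(O(\log^2n\log\log n))$, and the same bounds hold if only the degree sequence is wanted. The results are asymptotic, and the constants in our proofs are very large.

**Open Problems:** We have not removed the factor $\log\log n$. It enters only through the term $(DJ)!$ in the proof of Theorem 3.1. We also do not know whether the exact distribution $P_G$ determines *every* graph up to isomorphism. Finally, our proofs treat only edge density $1/2$ and constant $q$, leaving open the cases of sparse random graphs and of retention probability tending to zero.
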